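# Stable recovery of all k-sparse signals from 2k + εn measurements in polynomial time via iterative support detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering every $k$-sparse vector of length $n\ge 2k$ takes at least $2k$ linear measurements. Prony's method meets this bound but is unstable, while $\ell_1$ minimization is stable but needs on the order of $k\log(n/k)$ measurements. We show that the bound can be approached stably and efficiently when the sensing matrix may be designed. For every $\varepsilon\in(0,1)$, we construct a matrix with at most $2k+\varepsilon n$ rows and an iterative decoder that work for all signals and all noise vectors simultaneously. The error is at most $C$ times the sum of the best $k$-term approximation error, the noise level, and a term that halves at each iteration. The constant $C=\exp(O(\varepsilon^{-7}))$ is large, but does not depend on $k$ or $n$. For fixed $\varepsilon$, an iteration costs $O(n)$ operations for the $\ell_1$ guarantee and $O(n^2)$ for the $\ell_2$ guarantee. With $s$ arbitrary outliers among the measurements, the corresponding limit $\min(2k,n)+2s$ is attained in $\ell_2$ up to $\lceil\varepsilon(n+s)\rceil$. The main tool is a linear map that turns every sparse signal into a two-scale signal whose large entries form long runs.

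**Keywords:** Compressed sensing, Uniform recovery, Support detection, Structured sparsity, Singleton bound, Outliers

## 1 Introduction

In compressed sensing (CS) [1, 2], a signal $x^\star\in\mathbb R^n$ with about $k$ significant entries has to be estimated from $y=Ax^\star+\eta$, where $A\in\mathbb R^{m\times n}$ and $\eta$ is noise. Three properties are usually asked of a CS scheme. It should be *uniform*, so that one matrix serves all signals. It should be *stable*, so that noise and small coefficients are amplified by a bounded factor. Finally, it should be *efficient*. Uniformity alone forces $m\ge 2k$.

Near this limit, uniformity has been combined with either of the other two properties. Prony's method decodes $2k$ consecutive Fourier coefficients in polynomial time [3, 4]. For a fixed ratio $k/n<1/2$, however, these measurements are exponentially ill-conditioned in $n$ [5]. Gaussian matrices with $2k+\varepsilon n$ rows are well conditioned on sparse vectors [6], which yields stable recovery by exhaustive search. The $\ell_1$ decoder has all three properties, but only far from the limit. For Gaussian matrices it stops at the strong phase transition [7], and for every matrix it needs on the order of $k\log(n/k)$ measurements [8].

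Support detection was introduced to reduce this cost [9, 10]. Ravazzi and Magli [11] model the coefficients as a mixture of a large and a small Laplace component, and alternate between detecting the large entries and estimating the signal. Their experiments show a better sparsity-undersampling trade-off than that of classical thresholding. They also observe that a method exploiting tree-structured supports does better still, and they propose measurement outliers as a next problem.

The known guarantees of this kind concern a signal that is independent of the matrix. In that setting, reweighting improves on $\ell_1$ minimization for certain amplitude distributions [12]. Spatial coupling reaches $k+\varepsilon n$ measurements when the limiting distribution of the entries is known [13, 14]. Neither result is uniform.

In this paper, we determine how far the trade-off can be pushed with all three properties when $k$ is proportional to $n$. For $p\in\{1,2\}$, we construct a matrix of norm at most one with

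$$m\le 2k+\varepsilon n,$$

and a decoder whose output after $t$ iterations satisfies

$$\|\hat x_t-x^\star\|_p\le C(\varepsilon)\Big(\min_{\|x\|_0\le k}\|x^\star-x\|_p+\|\eta\|_p+2^{-t}\|y\|_p\Big)$$

for all $x^\star$ and $\eta$. Hence every ratio $k/m<1/2$ is achievable at every fixed undersampling ratio $m/n$, which is optimal. We know of no earlier polynomial-time scheme that achieves this with a constant independent of the dimension.

The construction starts from the two features discussed in [11]: a division into large and small coefficients, and structure in the positions of the large ones. We show that the sensing matrix can create both, for every sparse signal. Our results require this designed matrix and a new decoder. They make no claim about Gaussian matrices or about the algorithm of [11].

### 1.1 Outline

Section 2 states the problem and the lower bound. Section 3 introduces the two-scale representation, and Section 4 develops the detection and estimation steps. The algorithm and the main theorem are in Section 5. Section 6 treats outliers and discusses limitations, and Section 7 concludes. The proofs are in Appendices 1–4.

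### 1.2 Notation

We fix $p\in\{1,2\}$. The symbol $\|\cdot\|$ without a subscript denotes the $\ell_p$ norm, or the induced operator norm. We write $[n]=\{1,\dots,n\}$, and $x|_S$ is the restriction of $x$ to $S$, extended by zero when needed. The set of vectors with at most $k$ nonzero entries is $\Sigma_k$. The map $\sigma_k$ keeps $k$ entries of largest magnitude and sets the others to zero, and $\varrho_k(x)=\|x-\sigma_k(x)\|$. Ties and other choices are resolved by fixed rules. The letter $c$ in a bound denotes an absolute constant. Costs count arithmetic operations, comparisons and, for $p=2$, square roots.

## 2 Mathematical formulation

### 2.1 Uniform and stable recovery

**Definition 1 (Stable scheme)** *A matrix $A\in\mathbb R^{m\times n}$ with $\|A\|\le1$ and maps $y\mapsto\hat x_t$, $t=0,1,\dots$, form a $(k,C)$-stable scheme in $\ell_p$ if, for all $x^\star\in\mathbb R^n$, all $\eta\in\mathbb R^m$ and all $t$, the data $y=Ax^\star+\eta$ give*

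$$\|\hat x_t-x^\star\|\le C\big(\varrho_k(x^\star)+\|\eta\|+2^{-t}\|y\|\big).\tag{1}$$

This is instance optimality [15], with terms for the noise and for stopping after finitely many iterations. The signal and the noise may depend on $A$, and the decoder is told neither of their sizes. The null space argument of [15] gives the following limit.

**Proposition 1** *Every $(k,C)$-stable scheme with $m<n$ satisfies $2k\le(1-C^{-p})(m+1)$.*

The proof is in Appendix 1. Thus, if $k$ is proportional to $n$ and $C$ is bounded, an excess over $2k$ proportional to $n$ is unavoidable.

## 3 Discussion: creating structured sparsity

### 3.1 A coding view

The kernel of $A$ is a code over the reals, $x^\star$ is an error pattern, and $m\ge2k$ is the Singleton bound. Over large finite alphabets, this bound is approached by codes built on expanders [17, 18]. Each symbol is cut into $b$ pieces, which go to different small decoders. Whatever the error pattern, almost every small decoder then sees roughly the average density of errors.

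A linear map cannot cut a real coordinate into pieces. Copying it to $b$ decoders multiplies the number of measurements by $b$. Sending it to a single decoder lets the signal place its whole support on overloaded decoders.

The expander method does apply if the support is a union of prescribed groups of $b$ coordinates, because a group can play the role of a symbol. Such structure is normally an assumption on the signal [16]. We obtain it by a change of representation.

### 3.2 Proposed approach: a two-scale representation

For $u\in\mathbb R^D$, define the moments and a constant by

$$\mu_a(u)=\sum_{i=1}^Du_i\,(i/D)^a\quad(a=0,1,\dots),\qquad \Gamma_D=3(2D)^{3D}.$$

Note that $|\mu_a(u)|\le\|u\|_1$.

The construction has integer parameters $b\ge L\ge8$. Put $B=Lb$ and $\Gamma=\Gamma_B$. For now, assume that $n=NB$ for an integer $N$, and that $1\le k\le n/2$. Split $x\in\mathbb R^n$ into *blocks* $x_{[1]},\dots,x_{[N]}\in\mathbb R^B$.

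For a block $u$, arrange its first $2B$ moments in $2L$ *groups*

$$M_gu=\big(\mu_a(u)\big)_{(g-1)b\le a<gb}\in\mathbb R^b,\qquad g\in[2L].$$

Given a ratio $R\ge4B$, which will be fixed in (6), define $Tu\in\mathbb R^{2B}$ group by group:

$$(Tu)_g=R^{-g}M_gu.\tag{2}$$

Applying this map to each block gives $T:\mathbb R^n\to\mathbb R^{2n}$. The output consists of $Q=2LN$ groups, indexed by $(j,g)\in[N]\times[2L]$.

**Proposition 2** *If $u\in\mathbb R^B$ has at most $hb$ nonzero entries, where $h\in[L]$, then*

$$\max_{g>h}\|(Tu)_g\|_\infty\le\frac{\Gamma}{R}\max_{g\le h}\|(Tu)_g\|_\infty .$$

The proof is in Appendix 1. For large $R$, each transformed block has a large component on an initial run of groups and a small component afterwards. The length of the run exceeds the number of nonzero entries by less than $b$, wherever these entries lie.

The small component cannot be discarded, because it is needed to locate the entries. The decoder will predict it with increasing accuracy.

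## 4 Method: support detection and signal estimation

### 4.1 Recovery of a short vector from its moments

Let $E\subseteq[D]$, let $f\ge0$ be an integer, and assume $d:=|E|+f\le D$. Put $\xi_i=i/D$. Data $\gamma=(\gamma_a)_{0\le a<|E|+2f}$ define a linear functional $\mathcal L$ on the polynomials of degree less than $|E|+2f$, through $\mathcal L(\xi^a)=\gamma_a$. The vector $\mathsf{Prony}(\gamma,E,f)\in\Sigma_d$ is computed as follows.

1. Find a nonzero polynomial $q$ of degree at most $d$ with $q(\xi_i)=0$ for $i\in E$ and $\mathcal L(\xi^aq)=0$ for $0\le a<f$. These are $d$ homogeneous equations in $d+1$ unknowns.
2. Let $J\subseteq[D]$ consist of $d$ indices with the smallest values of $|q(\xi_i)|$.
3. Return the vector supported on $J$ whose first $d$ moments are $\gamma_0,\dots,\gamma_{d-1}$.

The cost is $O(D^3)$.

**Lemma 1** *Let $u\in\mathbb R^D$ and $\delta\ge0$.*

*(a) If $u\in\Sigma_e$ and $|\mu_a(u)|\le\delta$ for $0\le a<e$, then $\|u\|_1\le\Gamma_D\delta$.*

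*(b) If $u$ has at most $f$ nonzero entries outside $E$, and $|\gamma_a-\mu_a(u)|\le\delta$ for $0\le a<|E|+2f$, then $\|\mathsf{Prony}(\gamma,E,f)-u\|_1\le\Gamma_D\delta$.*

The proof is in Appendix 1. No lower bound on the nonzero amplitudes is needed. The constant grows quickly with $D$, but the algorithm only uses $D\le B$.

### 4.2 Support detection

Let $\zeta\in\mathbb R^{2B}$ be an estimate of a transformed block, and let $\theta\ge0$ be a tolerance. For $h=0,\dots,L$, compute

$$u^{[h]}=\mathsf{Prony}\big((R^g\zeta_g)_{g\le2h},\,\emptyset,\,hb\big)\in\mathbb R^B.$$

Call $h$ *accepted* if

$$\|R^g\zeta_g-M_gu^{[h]}\|_\infty\le2\Gamma\theta R^{\max(g,2h)}\qquad\text{for all }g\in[2L].\tag{3}$$

The procedure $\mathsf{Detect}(\zeta,\theta)$ returns the smallest accepted value $\hat h$, together with $\hat u=u^{[\hat h]}$. If no value is accepted, it returns $(0,0)$.

**Proposition 3** *Suppose that $u\in\mathbb R^B$ has at most $hb$ nonzero entries, where $h\in\{0,\dots,L\}$, and that $\|\zeta-Tu\|_\infty\le\theta$. Then $\hat h\le h$, and*

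$$\|(T(u-\hat u))_g\|_\infty\le3\Gamma^2\theta/R\qquad\text{for all }g>h+\hat h .$$

The proof is in Appendix 2. The proposition does not say that $\hat u$ has the correct support. It says that the transformed residual is much smaller than $\theta$ beyond the first $h+\hat h$ groups.

This is the source of the factor 2 in our result. The decoder marks the first $2\hat h$ groups as possibly large, which leaves at most $h-\hat h$ large groups unmarked. In Lemma 1(b), a marked coordinate costs one measurement and an unmarked one costs two. In units of $b$, the total is

$$2\hat h+2(h-\hat h)=2h,$$

however badly $\hat h$ underestimates $h$.

### 4.3 Signal estimation

For every $b\ge3$ and every $Q$, there is a $b$-regular bipartite multigraph with $Q$ vertices on each side whose biadjacency matrix $W$ satisfies

$$\|Ww\|_2\le2\sqrt b\,\|w\|_2\qquad\text{whenever }\textstyle\sum_iw_i=0.\tag{4}$$

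Existence is proved in [19], and a deterministic polynomial-time construction is given in [20].

Identify the left vertices with the $Q$ groups, and the $b$ edges at a left vertex with the coordinates of that group. We call the right vertices *checks*, and we let them index the rows of $W$. For $z\in\mathbb R^{2n}$ and a check $\chi$, let $z|_\chi\in\mathbb R^b$ list the coordinates on the edges at $\chi$, in a fixed order. Define $H\in\mathbb R^{Qr\times2n}$ by

$$r=\Big\lfloor\Big(\frac kn+\frac4L\Big)b\Big\rfloor\le b,\qquad (Hz)_{\chi,a}=\frac1b\,\mu_a(z|_\chi)\quad(0\le a<r).$$

Up to a permutation of columns, $H$ is block diagonal with $r\times b$ blocks whose entries lie in $[0,1/b]$. Hence $\|H\|\le1$. The number of rows is $Qr\le2k+8n/L$.

Let $E$ be a set of marked groups, and let $E_\chi\subseteq[b]$ index the edges from $E$ to $\chi$. Given data $y'\in\mathbb R^{Qr}$, the procedure $\mathsf{Estimate}(y',E)$ returns $\hat v\in\mathbb R^{2n}$ defined by

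$$\hat v|_\chi=\mathsf{Prony}\big(b\,y'_\chi,\;E_\chi,\;\lfloor(r-|E_\chi|)/2\rfloor\big)$$

if $|E_\chi|\le r$, and by $\hat v|_\chi=0$ otherwise. A surplus moment is ignored.

**Proposition 4** *Let $E$ and $F$ be disjoint sets of groups with $|E|+2|F|\le2k/b+6N$. Suppose that the entries of $v\in\mathbb R^{2n}$ outside these groups have magnitude at most $\alpha$. Let $\hat v=\mathsf{Estimate}(Hv+\eta,E)$. Then there is a set $\Omega_1$ of at most $8L^3N$ coordinates such that*

$$\|(\hat v-v)|_{\Omega_1^c}\|\le2b\Gamma\big(Q^{1/p}\alpha+\|\eta\|\big).$$

The proof is in Appendix 2. The procedure does not know $F$, and the bound does not involve the size of $v$ on $E\cup F$.

## 5 Proposed iterative method and main results

### 5.1 Iterative thresholding algorithms

For large $b$, the set $\Omega_1$ contains a very small fraction of the coordinates. A classical CS scheme can repair them at a small cost in measurements. Put

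$$K=9L^3N=9L^2n/b .$$

**Definition 2** *An auxiliary pair with constant $C_0\ge1$ consists of a matrix $G$ with $2n$ columns, at most $n/L$ rows and $\|G\|\le1$, and a map $\Delta$, such that*

$$\|\Delta(Gv+\eta)-v\|\le\frac{\|v\|}{80L^4}+C_0\|\eta\|\qquad\text{for all }v\in\Sigma_K\text{ and all }\eta.\tag{5}$$

We obtain such pairs from three known results. In the first two, $\rho_0<1$ is an absolute constant, $v\in\Sigma_K$, and the iterates $v^{(i)}$ start from zero.

**(F1)** Suppose that $\frac34\|u\|_2^2\le\|G_0u\|_2^2\le\frac54\|u\|_2^2$ for all $u\in\Sigma_{3K}$. Then iterative hard thresholding on the data $G_0v+\eta$ gives $\|v^{(i)}-v\|_2\le\rho_0^i\|v\|_2+c\|\eta\|_2$. If $n/L\ge cK\log(2en/K)$, an $(n/L)\times2n$ matrix with independent $\mathsf N(0,L/n)$ entries satisfies the hypothesis and has norm at most $3\sqrt L$, with high probability. See [21] and [3, Chapters 6 and 9].

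**(F2)** Consider a left $d$-regular bipartite graph with $2n$ left vertices, in which every set $S$ of at most $3K$ left vertices has at least $\frac{19}{20}d|S|$ neighbors. Let $G$ be its adjacency matrix divided by $d$. Then median-based iterative thresholding on the data $Gv+\eta$ gives $\|v^{(i)}-v\|_1\le\rho_0^i\|v\|_1+c\|\eta\|_1$, at cost $O(dn)$ per step. A random construction gives such a graph with $d=O(\log(2en/K))$ and $O(K\log(2en/K))$ right vertices. See [22] and [3, Sections 13.2 and 13.4].

**(F3)** For each fixed $L$, there are constants $d$ and $\gamma_L>0$ with the following property. For all large $n$, one can construct, deterministically and in polynomial time, a left $d$-regular graph with $2n$ left vertices and at most $n/L$ right vertices that has the above expansion for all sets of size at most $\gamma_Ln$ [23].

Take $b=L^4$, so that $K=9n/L^2$. If $L$ exceeds an absolute constant $L_0$, then $n/L$ rows suffice in (F1) and (F2). In (F1), we put $G=G_0/(3\sqrt L)$ and rescale the data. Running $O(\log L)$ thresholding steps then gives an auxiliary pair with $C_0=O(\sqrt L)$, for either value of $p$.

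### 5.2 Two-scale iterative support detection

Given an auxiliary pair, set

$$R=192\,C_0bL^2\Gamma^3,\qquad C_1=40\,C_0b\Gamma,\qquad A=\begin{pmatrix}H\\G\end{pmatrix}T.\tag{6}$$

The matrix $A$ has at most $2k+9n/L$ rows. The blocks of $T$ have size $2B\times B$ and entries in $[0,1/R]$. Therefore $\|T\|\le2B/R\le1/2$ and $\|A\|\le1$. We write $y=(y_H,y_G)$ for the two parts of the data.

Let $T^\dagger$ be the left inverse of $T$ that recovers each block from its first $B$ moments. By Lemma 1(a),

$$\|T^\dagger\|\le\kappa:=\Gamma R^L.\tag{7}$$

The decoder keeps an estimate $\zeta^{(i)}$ of the transformed signal and a target accuracy $\tau_i$.

> **Algorithm 1** Two-scale iterative support detection
>
> **Require:** data $y$, number of iterations $t$.
>
> 1. Set $\zeta^{(0)}=0$ and $\tau_0=4C_1\|y\|$. Perform steps 2–6 for $i=0,\dots,t-1$.
> 2. *Tolerance:* $\theta=(L/N)^{1/p}\tau_i$.
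> 3. *Detection:* $(\hat h_j,\tilde x_{[j]})=\mathsf{Detect}(\zeta^{(i)}_{[j]},\theta)$ for $j\in[N]$, and $E=\{(j,g):g\le2\hat h_j\}$.
> 4. *Estimation:* $\zeta'=T\tilde x+\mathsf{Estimate}(y_H-HT\tilde x,\,E)$.
> 5. *Clipping:* replace each entry $\zeta'_l$ by the nearest point of $[\zeta_l^{(i)}-\theta,\ \zeta_l^{(i)}+\theta]$.
> 6. *Thresholding:* $\zeta^{(i+1)}=\zeta'+\Delta(y_G-G\zeta')$ and $\tau_{i+1}=\tau_i/2$.
> 7. *Output:* among $x^{(i)}=\sigma_k(T^\dagger\zeta^{(i)})$, $0\le i\le t$, return as $\hat x_t$ one that minimizes $\|y-Ax^{(i)}\|$.

### 5.3 Relation to prior literature

Several components of the construction are known. Section 4.1 is Prony's method, or Reed–Solomon decoding with errors and erasures, with a crude stability estimate. Steps 4 and 6 form a real-valued syndrome version of the expander codes of Alon, Edmonds and Luby [17] and of Guruswami and Indyk [18]. Trading errors against erasures goes back to Forney [24], and nested inner codes to Blokh and Zyablov [25]. Geometrically decreasing weights permit successive decoding in sparse superposition codes [26].

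The new ingredients are the transform (2) and Proposition 3. They reduce arbitrary sparsity to group sparsity with no loss in the leading constant.

For signals that are group sparse to begin with, mixed-norm minimization approaches the limit $k/m=1/2$ when the groups are long and $m/n$ is close to one [27]. Price and Woodruff [28] show that a large approximation factor reduces the number of measurements needed for a fixed signal and a random matrix. Our result assumes no structure, covers every fixed undersampling ratio, and is both uniform and efficient.

Like the methods of [10, 11], Algorithm 1 alternates detection and estimation. The quantity it detects, however, is the length of a run. Proposition 3 shows that underestimating this length does no harm, which makes a worst-case analysis possible.

### 5.4 Convergence analysis

One iteration improves the error bound as long as that bound is above the noise level.

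**Theorem 1 (Contraction)** *Let $A$ be as in (6), let $x\in\Sigma_k$, and suppose that $\|y-Ax\|\le\nu$. If steps 2–6 start from $\zeta^{(i)}$ and $\tau_i>0$ with*

$$\|\zeta^{(i)}-Tx\|\le\tau_i\qquad\text{and}\qquad\tau_i\ge C_1\nu,$$

*then $\|\zeta^{(i+1)}-Tx\|\le\frac38\tau_i\le\tau_{i+1}$.*

Our main result follows from this. It has no divisibility condition on $n$.

**Theorem 2 (Stable recovery from $2k+\varepsilon n$ measurements)** *Let $p\in\{1,2\}$, $\varepsilon\in(0,1)$ and $1\le k\le n/2$. There is a $(k,C)$-stable scheme in $\ell_p$ with*

$$m\le2k+\varepsilon n,\qquad C\le\exp(c\,\varepsilon^{-7}).$$

*Its decoder is deterministic and computes $\hat x_t$ in at most $(t+1)(2/\varepsilon)^c\,n^p$ operations. For $p=1$, each column of the matrix has at most $(2/\varepsilon)^c$ nonzero entries.*

*For $p=1$ and fixed $\varepsilon$, a stable scheme with $m\le2k+\varepsilon n$ can also be constructed deterministically in time polynomial in $n$. For this version, the factors $\exp(c\varepsilon^{-7})$ and $(2/\varepsilon)^c$ are replaced by constants that depend only on $\varepsilon$.*

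Both theorems are proved in Appendix 3.

## 6 Consequences and discussion

### 6.1 The sparsity-undersampling trade-off

Fix $\delta\in(0,1)$ and $\rho\in(0,1/2)$, and let $m=\lfloor\delta n\rfloor$ and $k=\lfloor\rho m\rfloor$. With $\varepsilon=\delta(1-2\rho)/2$, we have $2k+\varepsilon n\le m$ for large $n$. Theorem 2 therefore gives uniform and efficient recovery, with a stability constant that depends only on $\delta$ and $\rho$.

For $\rho\ge1/2$, Proposition 1 excludes a bounded constant for all matrices and decoders. The optimal boundary for uniform, stable and efficient recovery is thus the line $\rho=1/2$. The boundary for $\ell_1$ minimization tends to zero as $\delta\to0$, even with the best matrices [8].

### 6.2 Reconstruction with outliers

Suppose now that $y=Ax^\star+o+\eta$, where $o\in\Sigma_s$ is arbitrary. Then $m\ge\min(2k,n)+2s$ is necessary. Indeed, with fewer rows, counting dimensions gives a nonzero $h\in\Sigma_{2k}$ with $Ah\in\Sigma_{2s}$. Splitting $h$ and $Ah$ into halves produces two different signals with the same corrupted data.

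**Theorem 3 (Outliers)** *Let $\varepsilon\in(0,1)$, $1\le k\le n$, $s\ge1$, and*

$$m=\min(2k,n)+2s+\lceil\varepsilon(n+s)\rceil .$$

*There are $A\in\mathbb R^{m\times n}$ with $\|A\|_2\le1$ and a decoder such that (1) holds in $\ell_2$, with $C\le\exp(c\varepsilon^{-7})$, for all data $y=Ax^\star+o+\eta$ with $o\in\Sigma_s$. The decoder uses at most $(t+1)(2/\varepsilon)^c(n+s)^2$ operations.*

The proof is in Appendix 4. The size of the outliers enters only through the vanishing term $2^{-t}\|y\|$.

The case $k=n$ is error correction over the reals [29]. Any fixed fraction $\rho<1/2$ of gross errors can be corrected, stably and in polynomial time, at any rate $n/m<1-2\rho$. With Gaussian matrices, $\ell_1$ decoding breaks down at a fraction of about $0.239$, however low the rate [30, 31].

### 6.3 Limitations

The constant $C$ is far too large for the construction to be practical as it stands. Proposition 1 shows that it must diverge as $\varepsilon\to0$, but we do not claim that our dependence on $\varepsilon$ is optimal.

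For $k=o(n)$, taking $\varepsilon$ proportional to $k/n$ still gives nearly $2k$ measurements in polynomial time. Our bound on $\log C$ is then polynomial in $n/k$, so the result is most informative when $k$ is proportional to $n$.

## 7 Conclusions

For sparsity proportional to the dimension, and with a designed matrix, uniform recovery can be made both stable and efficient with an arbitrarily small excess over $2k$ measurements. The analogous statement holds with outliers. The two-scale structure that makes support detection effective can be supplied by the encoder, without any prior on the signal. We leave open whether $(2+\varepsilon)k$ measurements allow uniform polynomial-time recovery with a constant polynomial in $n/k$.

## Appendix 1: proofs of Proposition 1, Lemma 1 and Proposition 2

*Proof of Proposition 1.* Choose a nonzero $h\in\ker A$ supported on $m+1$ coordinates. Write $h=h_1+h_2+h_3$, where $h_1=\sigma_k(h)$ and $h_2=\sigma_k(h-h_1)$. The signals $-h_1$ and $h_2+h_3$ give the same data. Apply (1) to both, use the triangle inequality, and let $t\to\infty$. This gives $\|h\|\le C\|h_3\|$.

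In particular $h_3\ne0$, so $m+1>2k$. The vector $h_3$ consists of the $m+1-2k$ smallest of the $m+1$ entries. Hence $\|h_3\|^p\le(1-\frac{2k}{m+1})\|h\|^p$, and the claim follows. □

*Proof of Lemma 1.* For a polynomial $\varphi$, let $\|\varphi\|_*$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|\varphi|$ on $[0,1]$.

For $i\in S\subseteq[D]$, consider the Lagrange polynomial

$$\lambda_{S,i}(\xi)=\prod_{l\in S\setminus\{i\}}\frac{\xi-\xi_l}{\xi_i-\xi_l}.$$

Each factor has norm at most $2D$. Consequently,

$$\sum_{i\in S}\|\lambda_{S,i}\|_*\le\Lambda:=(2D)^D.\tag{8}$$

(a) Let $S=\operatorname{supp}(u)$. For $i\in S$ we have $u_i=\sum_lu_l\lambda_{S,i}(\xi_l)$, and $\lambda_{S,i}$ has degree less than $e$. Thus $|u_i|\le\delta\|\lambda_{S,i}\|_*$. Now sum over $i$ and use (8).

(b) For every $\varphi$ of degree less than $|E|+2f$, the hypothesis gives

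$$\Big|\mathcal L(\varphi)-\sum_lu_l\varphi(\xi_l)\Big|\le\delta\|\varphi\|_*.\tag{9}$$

Normalize $q$ so that $\|q\|_*=1$, and let $F=\operatorname{supp}(u)\setminus E$. For $i\in F$, the polynomial $\lambda_{F,i}$ has degree less than $f$, so $\mathcal L(q\lambda_{F,i})=0$. Since $q$ vanishes at the nodes in $E$, inequality (9) gives $|u_iq(\xi_i)|\le\delta\|\lambda_{F,i}\|_*$. For $i\notin F$, the product $u_iq(\xi_i)$ is zero. Therefore

$$\sum_{i=1}^D|u_iq(\xi_i)|\le\Lambda\delta.$$

For $i\notin J$, interpolate $q$ at the $d+1$ nodes indexed by $J\cup\{i\}$. By the choice of $J$, the largest value of $|q|$ at these nodes is $|q(\xi_i)|$. Then (8) gives $1=\|q\|_*\le\Lambda|q(\xi_i)|$. It follows that

$$\|u|_{J^c}\|_1\le\Lambda^2\delta .$$

For $i\in J$, the output is $\hat u_i=\mathcal L(\lambda_{J,i})$. By (9),

$$|\hat u_i-u_i|\le\|\lambda_{J,i}\|_*\big(\delta+\|u|_{J^c}\|_1\big).$$

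Altogether, $\|\hat u-u\|_1\le(\Lambda+\Lambda^3+\Lambda^2)\delta\le\Gamma_D\delta$. □

*Proof of Proposition 2.* Let $\beta=\max_{g\le h}\|(Tu)_g\|_\infty$. The first $hb$ moments of $u$ have magnitude at most $R^h\beta$. Lemma 1(a) gives $\|u\|_1\le\Gamma R^h\beta$. For $g>h$, we obtain $\|(Tu)_g\|_\infty\le R^{-g}\|u\|_1\le\Gamma\beta/R$. □

## Appendix 2: proofs of Propositions 3 and 4

*Proof of Proposition 3.* By hypothesis,

$$\|R^g\zeta_g-M_gu\|_\infty\le\theta R^g\qquad(g\in[2L]).\tag{10}$$

Lemma 1(b), with $\delta=\theta R^{2h}$, gives $\|u^{[h]}-u\|_1\le\Gamma\theta R^{2h}$. For the true value $h$, the left side of (3) is therefore at most $\theta R^g+\Gamma\theta R^{2h}$. So $h$ is accepted, and $\hat h\le h$.

The vector $v=u-\hat u$ has at most $(h+\hat h)b$ nonzero entries. For $g\le h+\hat h$, combine (10) with (3) for $\hat h$. Since $2\hat h\le h+\hat h$, we get

$$\|M_gv\|_\infty\le\theta R^g+2\Gamma\theta R^{\max(g,2\hat h)}\le3\Gamma\theta R^{h+\hat h}.$$

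Lemma 1(a) gives $\|v\|_1\le3\Gamma^2\theta R^{h+\hat h}$. For $g>h+\hat h$, we conclude that $\|(Tv)_g\|_\infty\le R^{-g}\|v\|_1\le3\Gamma^2\theta/R$. □

*Proof of Proposition 4.* Define $F_\chi$ in the same way as $E_\chi$. Let $w\in\mathbb R^Q$ equal $1$ on $E$, $2$ on $F$, and $0$ elsewhere. Then $(Ww)_\chi=|E_\chi|+2|F_\chi|$. Because $Q=2LN=2n/b$, the mean of $w$ satisfies $\bar w\le k/n+3/L$. Moreover, $\|w-\bar w\mathbf 1\|_2^2\le\|w-\mathbf 1\|_2^2\le Q$. By (4),

$$\sum_\chi\big((Ww)_\chi-b\bar w\big)^2\le4bQ .$$

Call $\chi$ *overloaded* if $(Ww)_\chi>r$. As $(Ww)_\chi$ is an integer, it then exceeds $(k/n+4/L)b\ge b\bar w+b/L$. Thus at most $4L^2Q/b$ checks are overloaded. Let $\Omega_1$ be the set of their edges. Its size is at most $4L^2Q=8L^3N$.

Let $\chi$ be any other check. Then $|E_\chi|\le r$ and $|F_\chi|\le f:=\lfloor(r-|E_\chi|)/2\rfloor$, and also $|E_\chi|+f\le b$. Obtain $u$ from $v|_\chi$ by setting the entries outside $E_\chi\cup F_\chi$ to zero, so that $\|u-v|_\chi\|_1\le b\alpha$. The data passed to $\mathsf{Prony}$ differ from the moments of $u$ by at most $b\alpha+b\|\eta_\chi\|$. Lemma 1(b) and $\Gamma_b\le\Gamma$ give

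$$\|\hat v|_\chi-v|_\chi\|\le\|\hat v|_\chi-v|_\chi\|_1\le2b\Gamma\big(\alpha+\|\eta_\chi\|\big).$$

Take the $\ell_p$ norm over these checks and apply the triangle inequality. □

## Appendix 3: proofs of Theorems 1 and 2

*Proof of Theorem 1.* Write $z=Tx$, $\zeta=\zeta^{(i)}$ and $\tau=\tau_i$. We have $y_H=Hz+\eta_H$ and $y_G=Gz+\eta_G$, where both noise vectors have norm at most $\nu$.

*Detection.* Let $\Omega_2=\{l:|\zeta_l-z_l|>\theta\}$. Then $|\Omega_2|\le(\tau/\theta)^p=N/L$. Call a block *bad* if it contains a coordinate of $\Omega_2$, and *good* otherwise. Put $h_j=\lceil\|x_{[j]}\|_0/b\rceil$, so that $\sum_jh_j\le k/b+N$.

Proposition 3 applies to each good block and gives $\hat h_j\le h_j$. Let $F$ consist of

- the groups $(j,g)$ with $j$ good and $2\hat h_j<g\le h_j+\hat h_j$;
- all groups of bad blocks that are not in $E$.

A good block contributes $2h_j$ to $|E|+2|F|$, and a bad block contributes at most $4L$. Hence

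$$|E|+2|F|\le2(k/b+N)+4L\cdot N/L=2k/b+6N .$$

By Proposition 3, the entries of $v=z-T\tilde x$ outside the groups of $E\cup F$ have magnitude at most $\alpha=3\Gamma^2\theta/R$.

*Estimation and clipping.* The data in step 4 are $Hv+\eta_H$, so Proposition 4 applies. Let $\Omega=\Omega_1\cup\Omega_2$. Then $|\Omega|\le8L^3N+N/L\le K$.

Let $e=z-\zeta'$, where $\zeta'$ is the vector after step 5. For $l\notin\Omega_2$, the clipping interval contains $z_l$, so clipping does not increase the error at $l$. Also $Q^{1/p}\theta=(2L^2)^{1/p}\tau\le2L^2\tau$. Proposition 4 and the value of $R$ in (6) give

$$\|e|_{\Omega^c}\|\le\frac{12\,bL^2\Gamma^3}{R}\,\tau+2b\Gamma\nu=\frac{\tau}{16C_0}+2b\Gamma\nu.\tag{11}$$

Clipping also ensures $|e_l|\le\theta+|\zeta_l-z_l|$ for every $l$. Therefore

$$\|e|_\Omega\|\le K^{1/p}\theta+\tau=\big((9L^4)^{1/p}+1\big)\tau\le10L^4\tau.\tag{12}$$

*Thresholding.* The input of $\Delta$ is $G(e|_\Omega)+\big(G(e|_{\Omega^c})+\eta_G\big)$, and $e|_\Omega\in\Sigma_K$. By (5), (11) and (12),

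$$\begin{aligned}\|\zeta^{(i+1)}-z\|&\le\frac{\|e|_\Omega\|}{80L^4}+C_0\big(\|e|_{\Omega^c}\|+\nu\big)+\|e|_{\Omega^c}\|\\&\le\frac\tau8+2C_0\Big(\frac{\tau}{16C_0}+2b\Gamma\nu\Big)+C_0\nu\\&\le\frac\tau4+5C_0b\Gamma\nu\ \le\ \frac{3\tau}8 .\end{aligned}$$

The last step uses $\tau\ge C_1\nu$. □

To justify the initialization and the output rule, we need a lower bound for $A$ on differences of sparse vectors.

**Lemma 2** *For all $x',x''\in\Sigma_k$, we have $\|T(x'-x'')\|\le2C_1\|A(x'-x'')\|$.*

*Proof.* Put $y=Ax'$ and $\nu=\|A(x'-x'')\|$, and fix $\tau>C_1\nu$. Choose $t$ with $2^t\tau\ge\max(\|Tx'\|,\|Tx''\|)$. Run steps 2–6 for $t$ iterations, starting from $\zeta^{(0)}=0$ and $\tau_0=2^t\tau$. By induction, Theorem 1 applies to this single run both with $x=x'$ and with $x=x''$. Hence $\zeta^{(t)}$ is within $\tau$ of both $Tx'$ and $Tx''$. Let $\tau$ decrease to $C_1\nu$. □

**Lemma 3** *The matrix (6) and Algorithm 1 form a $(k,16\kappa^2C_1^2)$-stable scheme.*

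*Proof.* Let $x=\sigma_k(x^\star)$ and $\nu=\varrho_k(x^\star)+\|\eta\|$. Since $\|A\|\le1$, we have $\|y-Ax\|\le\nu$. We claim that

$$\|y-A\hat x_t\|\le\nu+2\kappa C_1\big(\nu+4\cdot2^{-t}\|y\|\big).\tag{13}$$

If $\|y\|\le\nu$, this follows from the candidate $x^{(0)}=0$. Suppose that $\|y\|>\nu$. Lemma 2 gives $\|Tx\|\le2C_1(\|y\|+\nu)\le\tau_0$. Let $i$ be the first index up to $t$ with $\tau_i<C_1\nu$, or let $i=t$ if there is none. Applying Theorem 1 to the preceding iterations gives

$$\|\zeta^{(i)}-Tx\|\le\tau_i\le C_1\big(\nu+4\cdot2^{-t}\|y\|\big).$$

The candidate $x^{(i)}$ is a best $k$-term approximation of $T^\dagger\zeta^{(i)}$, and $x\in\Sigma_k$. By (7),

$$\|x^{(i)}-x\|\le2\|T^\dagger\zeta^{(i)}-x\|\le2\kappa\tau_i .$$

The residual of $x^{(i)}$ is thus at most $\nu+2\kappa\tau_i$, which proves (13).

Both $\hat x_t$ and $x$ lie in $\Sigma_k$. By (7) and Lemma 2,

$$\|\hat x_t-x^\star\|\le\nu+2\kappa C_1\big(\|y-A\hat x_t\|+\nu\big).$$

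Inserting (13) bounds the right side by $16\kappa^2C_1^2(\nu+2^{-t}\|y\|)$. □

*Proof of Theorem 2.* Let $L$ be the least integer exceeding $\max(8,L_0,18/\varepsilon)$, and take $b=L^4$, so that $B=L^5$.

If $n<B$, measure $\mu_a(x^\star)/n$ for $0\le a<2k$. This matrix has norm at most one. Decode by $\mathsf{Prony}(ny,\emptyset,k)$. Lemma 1(b), applied to $\sigma_k(x^\star)$, gives (1) with $C=1+n\Gamma_n$. All the stated bounds hold in this case.

If $n\ge B$, pad the signal with zeros to a length $n'\le2n$ divisible by $B$. Apply Lemma 3 at length $n'$, with the auxiliary pair from Section 5.1. Then delete the added columns of the matrix and the added entries of the output. This preserves stability, and

$$m\le2k+9n'/L\le2k+\varepsilon n .$$

Both $\log\Gamma$ and $\log R$ are $O(L^5\log L)$. Hence $\log C=O(L^6\log L)=O(\varepsilon^{-7})$.

An iteration makes $N(L+1)$ calls to $\mathsf{Prony}$ at length $B$, and at most $Q$ calls at length $b$. These calls, the tests (3), and the products with $T$, $T^\dagger$ and $H$ cost $L^{O(1)}n$ in total. The map $\sigma_k$ is computed by linear-time selection. The products with $G$ and the $O(\log L)$ steps of $\Delta$ cost $L^{O(1)}n^p$. For $p=1$, a column of $A$ has at most $2B(b+d)$ nonzero entries, where $d=O(\log L)$ is the degree in (F2).

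Randomness is used only to find $G$. For $p=1$, use (F3) instead, and choose an integer $b\ge\max(L,27L^2/\gamma_L)$. Then $3K\le\gamma_Ln'$, so (F2) yields an auxiliary pair and Lemma 3 applies. All its constants depend only on $L$. The lengths too small for this construction are bounded in terms of $\varepsilon$, and are handled by $\mathsf{Prony}$ as above. □

## Appendix 4: proof of Theorem 3

Here $p=2$. Note that $\varepsilon(n+s)\le m\le3(n+s)$.

*Case $2k\ge n$.* Let $P$ be the matrix of Theorem 2 for length $m$, sparsity $s$ and parameter $\varepsilon/8$. It has at most $2s+\varepsilon m/8\le m-n$ rows. Let the columns of $A$ be $n$ orthonormal vectors in $\ker P$.

Then $Py=Po+P\eta$. From these data, the decoder of $P$ produces $\hat o_t$ with $\|\hat o_t-o\|\le C(\|\eta\|+2^{-t}\|y\|)$. The estimate $\hat x_t=A^\top(y-\hat o_t)$ has error at most $\|\hat o_t-o\|+\|\eta\|$, as required.

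*Case $2k<n$.* We use the following subset selection theorem of Avron and Boutsidis [32]. If $U\in\mathbb R^{d\times D}$ has orthonormal rows and $d<m\le D$, one can find in polynomial time a set $J$ of $m$ columns such that the $d$th singular value of the submatrix $U_J$ is at least

$$\frac{1-\sqrt{d/m}}{1+\sqrt{D/m}}.\tag{14}$$

Let $P$ be the matrix of Theorem 2 for length $D=n+m\le4(n+s)$, sparsity $k+s$ and parameter $\varepsilon/8$. Its rank $d$ satisfies

$$d\le2(k+s)+\tfrac\varepsilon2(n+s)\le m-\tfrac\varepsilon2(n+s)\le(1-\varepsilon/6)\,m .$$

Let the rows of $U$ be an orthonormal basis of the row space of $P$, and select $J$ as above. Since $D/m\le4/\varepsilon$, the quantity (14) is at least $\omega=\varepsilon^{3/2}/36$. Define

$$A=\omega\,U_J^\top(U_JU_J^\top)^{-1}U_{J^c}\in\mathbb R^{m\times n}.$$

Then $\|A\|\le1$ and $U_JA=\omega U_{J^c}$. As $P=PU^\top U$, we also have $P_JA=\omega P_{J^c}$.

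Let $w\in\mathbb R^D$ equal $o$ on $J$ and $\omega x^\star$ on $J^c$. Then

$$P_Jy=Pw+P_J\eta,\qquad\varrho_{k+s}(w)\le\omega\varrho_k(x^\star).$$

Apply the decoder of $P$ to $P_Jy$, call the result $\hat w_t$, and return $\hat x_t=\omega^{-1}\hat w_t|_{J^c}$. Since $\|P_J\|\le1$, Theorem 2 gives (1), with its constant multiplied by $1/\omega$.

In both cases, the additional matrix-vector products cost $O((n+s)^2)$. □
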